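# Dominant Sets and Sharp Bounds on Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical dominant-set clustering extracts clusters as supports of local maximizers of $\mathbf x'(A-\alpha I)\mathbf x$ on the simplex, where $A$ is an $n\times n$ similarity matrix. Pavan and Pelillo proved that a proper subset $S$ is not a cluster if $\alpha>\lambda_{\max}(A_S)$. For similarities in $[0,1]$, it follows that $\alpha>m-1$ removes all proper clusters of size at most $m$. We improve both statements. For every similarity matrix we give an exclusion bound that can be tested by linear programming. It never exceeds the eigenvalue bound, is strictly smaller on connected graphs, and is exact for strictly separated sets. We then evaluate it on random block models with a fixed number of classes of linear size and fixed nondegenerate laws on $[0,1]$. For $\log n\ll m\ll n$, with high probability, $m-1$ can be replaced by $(2-\sqrt2+o(1))\sqrt{vm\log(n/m)}$, where $v$ is the largest variance of an entry. Under an assortativity condition, which includes all i.i.d. similarities of this kind, the constant $2-\sqrt2$ is optimal.

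## 1. Introduction

Dominant sets extend maximal cliques to edge-weighted graphs, and they can be found by locally maximizing a quadratic form on the simplex [13]. To obtain clusters at several scales, Pavan and Pelillo [14] subtracted a parameter $\alpha$ from the diagonal of the similarity matrix. Their main theorem says that a proper subset of the data cannot support a local maximizer once $\alpha$ exceeds the largest eigenvalue of its own similarity matrix. This is what connects $\alpha$ to cluster size in their divisive algorithm.

The idea of removing unwanted solutions in this way goes back to the annealed replication heuristic of Bomze et al. [3]. Zemene and Pelillo [18] applied it to constrained clustering, with a max–min bound that they again estimate by the largest eigenvalue. Beretta et al. [2] studied the stationary points of the parametric program on unweighted graphs. For random matrices, Pittel [15] and Chen and Pittel [5] bounded supports from above in the absence of a growing regularizer. Diederich and Opper [6] used the replica method to study $\alpha$ of order $\sqrt n$. To our knowledge, the value of $\alpha$ at which the last cluster of a given sublinear size disappears has not been determined.

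The eigenvalue bound ignores the vertices outside a cluster, although these are the vertices that destabilize it. We therefore compare every member of a set with every nonmember. The resulting bound holds under exactly the hypotheses of [14] and is at least as strong as the bounds of [14, 18]. For sets that are strictly separated from the remaining data, it is the true threshold.

Our main result concerns cluster size. We consider independent, nondegenerate similarities in $[0,1]$ whose laws depend on a fixed number of large classes. For $\log n\ll m\ll n$, we show that all clusters of size at most $m$ have typically disappeared by level $(2-\sqrt2+o(1))\sqrt{vm\log(n/m)}$. On the same matrices the eigenvalue bound is of order $m$. Under an assortativity condition, we also construct such clusters just below this level. Some assumption on the data is necessary here, because $m-1$ is optimal in the worst case.

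## 2. A family of quadratic programs

Let $G$ be an edge-weighted graph on $V=\{1,\dots,n\}$. Its similarity matrix $A=(a_{ij})$ is symmetric and nonnegative, with zero diagonal, and the edges are the pairs with $a_{ij}>0$. We write $A_S$ for the principal submatrix on $S$ and $\mathbf e$ for the all-ones vector. A prime denotes transposition, $|\cdot|$ the Euclidean norm of a vector, and $\|\cdot\|$ the operator norm.

Let $\Delta$ be the standard simplex, $\sigma(\mathbf x)$ the support of $\mathbf x$, and $\Delta_S=\{\mathbf x\in\Delta:\sigma(\mathbf x)\subseteq S\}$. For real $\alpha$ we study the program

$$\text{maximize } f_\alpha(\mathbf x)=\mathbf x'(A-\alpha I)\mathbf x\quad\text{subject to }\mathbf x\in\Delta. \tag{1}$$

A *cluster at level $\alpha$* is the support of a local solution of (1). Every local solution satisfies the Karush–Kuhn–Tucker (KKT) conditions

$$(A\mathbf x)_i-\alpha x_i\le f_\alpha(\mathbf x)\quad(i\in V),\qquad\text{with equality if } i\in\sigma(\mathbf x). \tag{2}$$

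For $\alpha\ge0$, strict local solutions correspond to dominant sets of $A+\alpha(\mathbf{ee}'-I)$, up to a nondegeneracy condition [13, 14]. Strictness is almost automatic.

**Lemma 1** *For each $A$ and all but finitely many $\alpha$, every local solution of (1) is strict.*

*Proof.* Suppose that two KKT points have the same support $T$. Their difference is then an eigenvector, with eigenvalue $\alpha$, of the compression of $A_T$ to $\mathbf e^\perp$. So there are finitely many KKT points, except for finitely many $\alpha$. A nonstrict local solution, however, is a limit of other local solutions. □

The earlier bounds can be summarized as follows. For $\emptyset\ne S\subsetneq V$, let

$$\gamma(S)=\max_{\mathbf x\in\Delta_S}\ \min_{j\notin S}\frac{\mathbf x'A\mathbf x-(A\mathbf x)_j}{\mathbf x'\mathbf x}.$$

Then $S$ is not a cluster when $\alpha>\gamma(S)$, and $\gamma(S)\le\lambda_{\max}(A_S)$. The quantity $\gamma(S)$ is implicit in the proof of [14, Theorem 2]. It is explicit in [18], with $S$ and its complement interchanged.

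## 3. Bounds for a prescribed cluster

The definition of $\gamma$ averages the conditions (2) over the members of $S$. We keep these conditions separate.

**Definition 1** *Let $\emptyset\ne S\subsetneq V$. A point $\mathbf x\in\Delta_S$ is* $\alpha$-admissible *for $S$ if*

$$(A\mathbf x)_i-\alpha x_i\ge(A\mathbf x)_j\qquad\text{for all } i\in S,\ j\notin S. \tag{3}$$

*We denote by $\beta(S)$ the largest $\alpha$ for which such a point exists.*

The barycenter of $\Delta_S$ is admissible for very negative $\alpha$, and summing (3) over $i$ bounds $\alpha$ from above. Hence $\beta(S)$ exists by compactness. Decreasing $\alpha$ preserves (3), so deciding whether $\alpha>\beta(S)$ is a linear feasibility problem. The definition is modeled on the Collatz–Wielandt characterization of the Perron root [10] and on von Neumann's growth factor [12].

**Theorem 1** *Let $\emptyset\ne S\subsetneq V$. If $\alpha>\beta(S)$, then no KKT point of (1) has support $S$. Moreover,*

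$$\beta(S)=\inf_{\substack{\mathbf y\in\Delta,\ \sigma(\mathbf y)=S\\ \mathbf p\in\Delta_{V\setminus S}}}\ \max_{k\in S}\frac{(A\mathbf y-A\mathbf p)_k}{y_k}\ \le\ \gamma(S)\ \le\ \lambda_{\max}(A_S), \tag{4}$$

*and $\beta(S)<\lambda_{\max}(A_S)$ whenever $G$ is connected.*

*Proof.* By (2), a KKT point with support $S$ is $\alpha$-admissible. This proves the first claim.

Next, $\alpha>\beta(S)$ holds if and only if

$$\max_{\mathbf x\in\Delta_S}\ \min_{\mathbf y\in\Delta_S,\ \mathbf p\in\Delta_{V\setminus S}}\big[(\mathbf y-\mathbf p)'A\mathbf x-\alpha\mathbf y'\mathbf x\big]<0.$$

By the minimax theorem, this is equivalent to the existence of $\mathbf y,\mathbf p$ with $(A\mathbf y-A\mathbf p)_k<\alpha y_k$ for all $k\in S$. These inequalities are strict, so $\mathbf y$ may be taken with support $S$. The equality in (4) follows.

Now let $\mathbf x$ be $\beta(S)$-admissible. Multiplying (3) by $x_i$ and summing gives, for every $j\notin S$,

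$$\beta(S)|\mathbf x|^2\le\mathbf x'A\mathbf x-(A\mathbf x)_j\le\lambda_{\max}(A_S)|\mathbf x|^2.$$

The second inequality holds throughout $\Delta_S$, so (4) is proved. If $\beta(S)=\lambda_{\max}(A_S)$, then $A\mathbf x$ vanishes outside $S$, and the restriction $\mathbf x_S$ is an eigenvector of $A_S$. Thus $A\mathbf x$ vanishes outside $\sigma(\mathbf x)$. No edge leaves $\sigma(\mathbf x)$, and $G$ is disconnected. □

The gain over both earlier bounds can be arbitrarily large. Take a star with unit weights and $m\ge2$ leaves, and let $S$ omit one leaf. For $\alpha>0$, condition (3) forces all the mass onto the center, where (3) then fails. For $\alpha=0$, any point supported on the leaves in $S$ is admissible. Thus $\beta(S)=0$, whereas $2\times2$ eigenvalue computations give $\gamma(S)=(\sqrt m-1)/2$ and $\lambda_{\max}(A_S)=\sqrt{m-1}$.

For clearly delimited groups no further improvement is possible. Following the strict separation property of [1], call $S$ *separated* if $a_{ik}>a_{jk}$ for all distinct $i,k\in S$ and all $j\notin S$. The matrices

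$$B_j=(a_{ik}-a_{jk})_{i,k\in S},\qquad j\notin S,$$

then have positive off-diagonal entries. Apply Perron's theorem [10] after adding a multiple of the identity. It shows that the largest real eigenvalue $\rho_j$ of $B_j$ is simple and has positive left and right eigenvectors.

**Theorem 2** *Let $\emptyset\ne S\subsetneq V$ be separated. Then $\beta(S)=\min_{j\notin S}\rho_j$. The face $\Delta_S$ contains a local solution of (1) for every $\alpha<\beta(S)$, and none for $\alpha>\beta(S)$. For all $\alpha<\beta(S)$ sufficiently close to $\beta(S)$, some strict local solution has support exactly $S$.*

*Proof.* Admissibility means that $B_j\mathbf x_S\ge\alpha\mathbf x_S$ for all $j\notin S$. Multiplying by the positive left eigenvectors gives $\beta(S)\le\rho:=\min_j\rho_j$. Every KKT point in $\Delta_S$ is admissible, since (3) follows from (2) when $x_i>0$ and from separation when $x_i=0$. So $\Delta_S$ contains no local solution when $\alpha>\beta(S)$.

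Let $\alpha<\rho$, let $\mathbf x$ maximize $f_\alpha$ on $\Delta_S$, and put $\lambda=f_\alpha(\mathbf x)$. Then $(A\mathbf x)_i-\alpha x_i\le\lambda$ for $i\in S$. If $(A\mathbf x)_j\ge\lambda$ for some $j\notin S$, we get $B_j\mathbf x_S\le\alpha\mathbf x_S$ and hence $\rho_j\le\alpha$, a contradiction. Therefore $(A\mathbf x)_j<\lambda$ for all $j\notin S$.

A point of $\Delta$ near $\mathbf x$ has the form $(1-t)\mathbf z+t\mathbf p$, with $\mathbf z\in\Delta_S$ near $\mathbf x$, $\mathbf p\in\Delta_{V\setminus S}$, and $t\ge0$ small. For some $c>0$, its value is

$$(1-t)^2f_\alpha(\mathbf z)+2t(1-t)\mathbf p'A\mathbf z+t^2f_\alpha(\mathbf p)\le\lambda-ct+O(t^2).$$

So $\mathbf x$ is a local solution of (1). In particular it is admissible, and $\beta(S)=\rho$.

Finally, every limit point of these maximizers as $\alpha\uparrow\rho$ is $\rho$-admissible. If $\rho_j=\rho$, the left eigenvector forces $B_j\mathbf x_S=\rho\mathbf x_S$ at such a point, so $\mathbf x_S$ is positive. The maximizers therefore have support $S$ for $\alpha$ close to $\rho$, and Lemma 1 gives strictness. □

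## 4. Bounds for a prescribed size

In practice we prescribe a size rather than a set. For $m<n$, let $\alpha_m$ be the supremum of the levels at which some cluster has at most $m$ vertices. When all similarities lie in $[0,1]$, Theorem 1 gives

$$\alpha_m\le\beta_m:=\max_{1\le|S|\le m}\beta(S)\le m-1.$$

By Theorem 2, equality holds if $G$ has an isolated $m$-clique with unit weights. We show that noisy data behave very differently.

### 4.1. Random similarities

**Definition 2** *In a* block model, *$V$ is divided into $q$ classes of size at least $\kappa n$. The entries $a_{ij}$, $i<j$, are independent. Each has a law on $[0,1]$ of positive variance, determined by the unordered pair of classes of $i$ and $j$. These laws, $q$, and $\kappa>0$ do not depend on $n$. We write $v$ for the largest of the variances.*

*The model is* assortative *if there is a class $V_0$ whose internal law has variance $v$, and whose internal mean $\mu$ exceeds the mean similarity between $V_0$ and each other class.*

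The case $q=1$ of i.i.d. similarities is assortative. It includes uniformly distributed weights and Erdős–Rényi graphs of fixed density.

Let $\mu_{ij}$ and $v_{ij}$ be the mean and variance of the law attached to the classes of $i$ and $j$, also when $i=j$. Let $\psi_{ij}$ be the logarithmic moment generating function of the centered law. Then

$$0<\psi_{ij}''\le\tfrac14,\qquad \psi_{ij}(t)=\tfrac12v_{ij}t^2+O(|t|^3)\quad(t\to0).$$

*Tilting* a random variable $Y$ by $\theta$ means reweighting its law by $e^{\theta Y}/\mathbb Ee^{\theta Y}$. Put $M=(\mu_{ij})$ and $W=A-M$. The diagonal entries of $W$ lie in $[-1,0]$.

Throughout this section, $m=m(n)$ satisfies

$$m/\log n\to\infty,\qquad m/n\to0, \tag{5}$$

and we set

$$L=\log(n/m),\qquad R=\sqrt{vmL}.$$

Thus $L\to\infty$ and $L=o(m)$. "With high probability" (w.h.p.) means with probability tending to one. We use the inequalities of Hoeffding, Bernstein and Chernoff [9, 17], and two further standard tools. The first is the net argument [17], and the second is the block decomposition used in sparse recovery [4].

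**Lemma 2** *(a) Let $Z$ be a symmetric $r\times r$ matrix with zero diagonal. Suppose that its upper entries are independent and centered, each ranging in an interval of length one. Then $\Pr(\|Z\|\ge t)\le2\cdot9^re^{-t^2/4}$. Consequently, for any $1\le r=r(n)\le n$, w.h.p.*

$$\|W_T\|\le5\sqrt{r\log(en/r)}\qquad\text{for all }|T|\le r. \tag{6}$$

*(b) Let $E$ be symmetric, $S\subseteq V$, and $s$ a positive integer. Suppose that $\|E_{S\cup T}\|\le K$ whenever $|T|\le2s$. Then, for all $\mathbf y,\mathbf z\in\mathbb R^n$,*

$$|\mathbf y'E\mathbf z|\le K\,N(\mathbf y)N(\mathbf z),\qquad\text{where } N(\mathbf z)=|\mathbf z|+s^{-1/2}\sum_{j\notin S}|z_j|.$$

*Proof.* (a) For a unit vector $\mathbf z$, Hoeffding's inequality gives $\Pr(|\mathbf z'Z\mathbf z|\ge t/2)\le2e^{-t^2/4}$. The sphere has a $1/4$-net of at most $9^r$ points, and $\|Z\|$ is at most twice the maximum of $|\mathbf z'Z\mathbf z|$ on this net. For (6), take $t=4\sqrt{r\log(en/r)}$, sum over the at most $(en/r)^r$ sets of size $r$, and add one for the diagonal.

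(b) Sort the coordinates of $\mathbf z$ outside $S$ by decreasing modulus and cut them into blocks of size $s$. Attach $\mathbf z_S$ to the first block, whose norm is then at most $|\mathbf z|$. Each later block has norm at most $s^{-1/2}$ times the $\ell_1$ norm, outside $S$, of its predecessor. The norms of the blocks thus sum to at most $N(\mathbf z)$. Decompose $\mathbf y$ likewise and apply the hypothesis to each pair of blocks. □

### 4.2. Excluding small clusters

A small cluster faces many outside vertices, and some of them are unusually similar to it by chance. Every member must outperform all of these. We show that, beyond a certain level, this is too unlikely to happen for any set.

**Theorem 3** *Consider a block model, let $m$ satisfy (5), and fix $\varepsilon>0$. Then w.h.p.*

$$\beta_m<(2-\sqrt2+\varepsilon)\sqrt{vm\log(n/m)}.$$

*In particular, w.h.p. every KKT point of (1) at this or any higher level has more than $m$ positive components.*

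*Proof.* Let $\alpha=(2-\sqrt2+\varepsilon)R$. The positive constants $c,C$ depend only on the model and on $\varepsilon$. All error terms are uniform over the sets and vectors considered.

Suppose that $\mathbf x$ is $\alpha$-admissible for a set $S$ with $|S|\le m$. Vertices in the same class have identical rows in $M$, so

$$(W\mathbf x)_i-\alpha x_i\ge(W\mathbf x)_j\qquad\text{if } i\in S \text{ and } j\notin S\text{ are in the same class}. \tag{7}$$

*Step 1: discretization.* Let $s=\lceil\delta m\rceil$, with $\delta>0$ so small that the bound (6) for $r=2s$ is at most $\alpha/8$ for large $n$. We work on the event that (6) holds for $r=2s$ and for $r=2m$.

Form $\hat{\mathbf x}$ by moving the entries of $\mathbf x$ to distinct vertices outside $S$, preserving classes. By (7), and by Lemma 2(b) with the empty set in place of $S$,

$$\alpha|\mathbf x|^2\le(\mathbf x-\hat{\mathbf x})'W\mathbf x\le\tfrac\alpha4\big(|\mathbf x|+s^{-1/2}\big)^2.$$

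Hence $|\mathbf x|\le s^{-1/2}$.

Let $\mathcal N$ be the deterministic family of pairs $(S,\mathbf z)$ such that $|S|\le m$, $\mathbf z\in\Delta_S$, $|\mathbf z|\le2s^{-1/2}$, and all entries of $\mathbf z$ are multiples of $1/\lceil mL\rceil$. Rounding the entries of $\mathbf x$ up or down, while preserving their sum, gives a pair $(S,\mathbf z)\in\mathcal N$ with

$$|\mathbf x-\mathbf z|\le\frac1{L\sqrt m}. \tag{8}$$

The number of pairs in $\mathcal N$ with $|S|=r$ is at most

$$\binom nr\binom{\lceil mL\rceil+m}{m}\le e^{rL+o(mL)}. \tag{9}$$

*Step 2: the outside vertices.* Fix $(S,\mathbf z)\in\mathcal N$. For $i\in S$, define

$$\Lambda_i(\theta)=\sum_{k\in S}\psi_{ik}(\theta z_k),\qquad D_i(\theta)=\theta\Lambda_i'(\theta)-\Lambda_i(\theta)=\sum_{k\in S}\int_0^{\theta z_k}t\,\psi_{ik}''(t)\,dt.$$

If $j\notin S$ is in the class of $i$, then $\Lambda_i$ is the logarithmic moment generating function of $(W\mathbf z)_j$.

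The function $D_i$ is increasing, and $D_i(\theta)\le\theta^2|\mathbf z|^2/8\le C\theta^2/m$. The entries $z_k\ge1/(2m)$ carry at least half of the mass. By Cauchy–Schwarz there are at least $1/(4|\mathbf z|^2)\ge cm$ of them. Since $\psi_{ik}''\ge c$ on $[0,1]$, we get $D_i(\theta)\ge c\theta^2/m$ for $0\le\theta\le2m$. As $L=o(m)$, there is a unique $\theta_i>0$ with

$$D_i(\theta_i)=L-L^{2/3},\qquad\text{and it satisfies}\quad cR\le\theta_i\le CR. \tag{10}$$

Put $\tau_i=\Lambda_i'(\theta_i)$. After tilting by $\theta_i$, the variable $(W\mathbf z)_j$ has mean $\tau_i$ and variance at most $|\mathbf z|^2/4$. It then lies within $|\mathbf z|$ of $\tau_i$ with probability at least $3/4$. Undoing the tilt, and using $\theta_i|\mathbf z|=O(\sqrt L)$, we find for large $n$ that

$$\Pr\big((W\mathbf z)_j\ge\tau_i-|\mathbf z|\big)\ge\tfrac34e^{-D_i(\theta_i)-\theta_i|\mathbf z|}\ge L^2m/n.$$

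These events are independent as $j$ ranges over the class of $i$ outside $S$, which contains at least $\kappa n/2$ vertices. By Chernoff's inequality, at least $m$ of them occur, except with probability $e^{-cmL^2}$. By (9), w.h.p. this holds for all $(S,\mathbf z)\in\mathcal N$ and all $i\in S$. We work on this event too.

Return to $\mathbf x$ and its rounding $\mathbf z$, and average (7) over $m$ such vertices $j$. By (6) and (8), replacing $\mathbf x$ by $\mathbf z$ changes the averaged right-hand side by at most $CR|\mathbf x-\mathbf z|/\sqrt m\le C/\sqrt m$. Therefore

$$(W\mathbf x)_i-\alpha x_i\ge\tau_i-C/\sqrt m\qquad(i\in S).$$

Let $\mathbf y$ be any vector supported in $S$ with $0\le y_i\le\theta_i$. Multiply by $y_i$, sum over $i$, and use (6), (8) and $|\mathbf y|\le CR\sqrt m$. This gives

$$\mathbf y'W\mathbf z\ge\sum_{i\in S}y_i(\alpha z_i+\tau_i)-Cm\sqrt L. \tag{11}$$

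By (9), it now suffices to choose, for each pair in $\mathcal N$, a deterministic $\mathbf y$ for which (11) has unconditional probability at most $e^{-|S|L-cmL}$.

*Step 3: the members.* Fix $(S,\mathbf z)\in\mathcal N$ and let $\xi=(L/m)^{1/4}$, which tends to zero. Split $S$ into

$$H=\{k\in S:z_k>\xi/R\},\qquad U=S\setminus H.$$

Then $|H|\le R/\xi=o(m)$ and $\sum_{k\in H}z_k\le|\mathbf z|^2R/\xi=o(1)$. Take $y_i=t\theta_i$ on $U$ and $y_i=0$ elsewhere, with $t\in(0,1]$ to be chosen. Set

$$P=\sum_{i,k\in U}v_{ik}\theta_i^2z_k^2,\qquad Q=\sum_{i,k\in U}v_{ik}\theta_iz_i\theta_kz_k,$$

$$X=\sum_{i\in U}\theta_iz_i,\qquad \Psi=\sum_{i\in U,\ k\in H}\psi_{ik}(\theta_iz_k).$$

The arithmetic–geometric mean inequality gives $Q\le P$. We also have $Q\le vX^2$ and, by (10), $P=O(mL)$ and $X\ge cR$.

Since the diagonal of $W$ is nonpositive,

$$\log\mathbb Ee^{\mathbf y'W\mathbf z}\le\sum_{i<k}\psi_{ik}(y_iz_k+y_kz_i)\le\tfrac12t^2(P+Q)+t\Psi+o(mL).$$

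For pairs inside $U$ we used the quadratic expansion of $\psi_{ik}$, whose argument is $O(\xi)$. For pairs between $U$ and $H$ we used convexity, in the form $\psi_{ik}(tb)\le t\psi_{ik}(b)$. On the other hand, $\theta_i\tau_i=D_i(\theta_i)+\Lambda_i(\theta_i)$, so

$$\sum_{i\in S}y_i\tau_i=t\big(|S|L+\tfrac12P+\Psi\big)+o(mL).$$

The term $\Psi$, which contains all the non-Gaussian behavior, thus cancels in Markov's inequality. If $\pi$ denotes the probability of (11), then

$$
\begin{aligned}
|S|L+\log\pi&\le(1-t)|S|L-\tfrac12(t-t^2)P+\tfrac12t^2Q-\alpha tX+o(mL)\\
&\le(1-t)mL+(t^2-\tfrac t2)Q-\alpha tX+o(mL).
\end{aligned}
$$

Write $Q=2mL\zeta^2$ with $\zeta\ge0$, and let $\chi=RX/(mL)$. Then $\chi\ge\sqrt2\,\zeta$ and $\chi\ge c$. Hence

$$\frac{|S|L+\log\pi}{mL}\le g-\varepsilon t\chi+o(1),\qquad g=1-t+(2t^2-t)\zeta^2-(2\sqrt2-2)t\zeta.$$

If $\zeta\le1/\sqrt2$, choose $t=1$. Then $g=\zeta\big(\zeta-(2\sqrt2-2)\big)\le0$ and $t\chi\ge c$. Otherwise choose $t=1/(\sqrt2\,\zeta)$. Then

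$$g=\sqrt2-t(1+\zeta^2)\le\sqrt2-2t\zeta=0$$

and $t\chi\ge1$. In both cases $\pi\le e^{-|S|L-cmL}$ for large $n$, as required. □

### 4.3. Constructing small clusters

We now assume that the model is assortative, and look for a local solution near the barycenter of a very dense subset of $V_0$. Let $\psi$ be the function $\psi_{ik}$ for $i,k\in V_0$. For an $m$-subset $S$ of $V_0$, put

$$Y_S=\sum_{i<k,\ i,k\in S}W_{ik},\qquad J=\binom m2.$$

The first lemma is a densest-subgraph estimate. For $m$ a power of $n$, sharper versions are due to El Cheairi and Gamarnik [7]. We include a proof for the whole range (5). Like theirs, it combines a second moment bound with concentration, a device that goes back to Frieze [8].

**Lemma 3** *For every fixed $\delta\in(0,1)$, w.h.p. $\max_SY_S\ge(1-\delta)mR$.*

*Proof.* Let $b=(1-\delta/2)mR$, $\theta=b/(vJ)$, and $h=b^2/(2vJ)$. Then $\theta\to0$, and $h\le mL$ for large $n$. Tilt $Y_S$ so that its mean is $b+m$. This requires a parameter $(1+o(1))\theta$, and the tilted variance is at most $m^2/8$. Chebyshev's inequality and a change of measure give

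$$\Pr(Y_S\ge b)\ge e^{-h-o(mL)}.$$

Suppose that $|S\cap T|=r=\rho m$. The variance of $Y_S+Y_T$ is at most $2vJ(1+\rho^2)$. The exponential Markov inequality with parameter $\theta/(1+\rho^2)$ gives

$$\Pr(Y_S\ge b,\ Y_T\ge b)\le e^{-2h/(1+\rho^2)+o(mL)}\le\Pr(Y_S\ge b)^2\,e^{rL+o(mL)},$$

where we used $2\rho^2/(1+\rho^2)\le\rho$. For fixed $S$, the fraction of sets $T$ with this overlap is at most $\binom mr(m/|V_0|)^r\le(2/\kappa)^me^{-rL}$. The second moment inequality therefore yields

$$\Pr\big(\max_SY_S\ge b\big)\ge e^{-o(mL)}.$$

Talagrand's inequality [16, 11] states that a convex $K$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/(16K^2)}$. It applies to $\max_SY_S$ with $K=m$. For $t=\delta mR/4$ the bound is $4e^{-\delta^2vmL/256}$. So the median is at least $b-t$ for large $n$, and w.h.p. the maximum is at least $b-2t=(1-\delta)mR$. □

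A set this dense is so rare that it is unlikely to be exceptional in any other respect.

**Lemma 4** *Fix $0<\eta<v/32$, and let $s=\lceil\eta^5m\rceil$ and $\ell=(\sqrt2+\eta)R/\sqrt m$. Then w.h.p. there is an $m$-subset $S$ of $V_0$ with the following properties, where $\mathbf u$ is the indicator vector of $S$ divided by $\sqrt m$, and $E=W-2R\,\mathbf{uu}'$:*

1. *$\|E_{S\cup T}\|\le\eta^2R$ whenever $|T|\le2s$;*
2. *$\sum_{j\notin S}\big((W\mathbf u)_j-\ell\big)_+^2\le\eta^4R^2$.*

*Proof.* Fix $S$, and let $\Pr_S$ be the law obtained by tilting each $W_{ik}$, for $i<k$ in $S$, by $\theta=2R/(vm)$. The entries remain independent, and the tilted ones have mean $(2+o(1))R/m$. The mean of $E$ under $\Pr_S$ thus has norm $o(R)$. By Lemma 2(a), property 1 fails with $\Pr_S$-probability at most

$$\binom n{2s}\cdot2\cdot9^{m+2s}e^{-\eta^4R^2/16}\le\exp\big((2\eta^5-v\eta^4/16+o(1))mL\big).$$

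The variables $g_j=(W\mathbf u)_j$, $j\notin S$, are independent and unaffected by the tilt. Since $\ell=o(\sqrt m)$, Bernstein's inequality gives $\Pr(g_j>\ell)\le e^{-(1+\eta)L}$ for large $n$. Hoeffding's inequality gives $\mathbb Ee^{g_j^2}\le3$. With $\omega=\eta/(1+\eta)$, Hölder's inequality yields

$$\mathbb Ee^{\omega(g_j-\ell)_+^2}\le1+3^\omega\Pr(g_j>\ell)^{1-\omega}\le1+3m/n.$$

So property 2 fails with probability at most $e^{3m-\omega\eta^4R^2}$.

Call $S$ *bad* if either property fails. We have shown that $\Pr_S(S\text{ is bad})\le e^{-cmL}$ for some fixed $c\in(0,1)$. Undoing the tilt,

$$\Pr\big(S\text{ is bad},\ Y_S\ge(1-\delta)mR\big)\le e^{J\psi(\theta)-\theta(1-\delta)mR-cmL}=e^{(-1+2\delta-c+o(1))mL}.$$

There are at most $e^{mL+m}$ sets $S$. Taking $\delta=c/4$, w.h.p. no set with $Y_S\ge(1-\delta)mR$ is bad. Lemma 3 supplies such a set. □

The barycenter of this set need not be a KKT point. We show that an exact local solution lies close to it and has almost the same support.

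**Theorem 4** *Consider an assortative block model, let $m$ satisfy (5), and fix $0<\varepsilon<1/4$. Then w.h.p., for every $\alpha$ with*

$$\varepsilon R\le\alpha\le(2-\sqrt2-\varepsilon)R,$$

*there is a cluster at level $\alpha$ of size between $(1-\varepsilon)m$ and $(1+\varepsilon)m$.*

*Proof.* Take $\eta$ sufficiently small in terms of $\varepsilon$ and the model, and let $S,\mathbf u,E$ be as in Lemma 4. The rest of the argument is deterministic, and the implied constants do not depend on $\eta$ or $\alpha$.

We work on the rescaled simplex $\sqrt m\,\Delta$, which contains $\mathbf u$. For a point $\mathbf x$ of it, put

$$\mathbf z=\mathbf x-\mathbf u,\qquad p=m^{-1/2}\sum_{j\notin S}x_j=-\mathbf u'\mathbf z,\qquad F(\mathbf x)=f_\alpha(\mathbf x)-\mu m.$$

Consider the region $p\le p_0:=\varepsilon\eta^3/8$. There we have

$$(M\mathbf x)_j\le\mu\sqrt m\qquad\text{for all }j\in V. \tag{12}$$

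For $j\in V_0$, this holds because no entry of row $j$ exceeds $\mu$. For $j\notin V_0$ and $i\in S$, we have $(M\mathbf x)_j\le(\mu_{ji}+p)\sqrt m$, and $\mu_{ji}+p_0\le\mu$ for small $\eta$.

By (12), $F(\mathbf x)\le\mathbf x'(W-\alpha I)\mathbf x$ in the region, with equality at $\mathbf u$. Hence

$$F(\mathbf u)\ge2R-\eta^2R-\alpha\ge(\sqrt2+\varepsilon-\eta^2)R \tag{13}$$

and

$$F(\mathbf x)-F(\mathbf u)\le2\mathbf z'(W-\alpha I)\mathbf u+\mathbf z'W\mathbf z-\alpha|\mathbf z|^2.$$

To bound the linear term, use property 1 on $S$, and property 2 outside $S$, where $\mathbf z$ is nonnegative:

$$\mathbf z'(W-\alpha I)\mathbf u\le-(2R-\alpha)p+(\sqrt2+\eta)Rp+2\eta^2R|\mathbf z|\le-\tfrac\varepsilon2Rp+2\eta^2R|\mathbf z|.$$

For the quadratic term, Lemma 2(b) gives

$$\mathbf z'W\mathbf z\le2Rp^2+\eta^2R\big(|\mathbf z|+\eta^{-5/2}p\big)^2\le2\eta^2R|\mathbf z|^2+4\eta^{-3}Rp^2.$$

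Since $p\le p_0$ and $\alpha\ge\varepsilon R$, these estimates combine to

$$\frac{F(\mathbf x)-F(\mathbf u)}R\le-\frac\varepsilon2p+4\eta^2|\mathbf z|-\frac\varepsilon2|\mathbf z|^2.$$

Now let $\mathbf x$ maximize $F$ over the compact region $p\le p_0$. The left-hand side is nonnegative, so

$$|\mathbf z|\le8\eta^2/\varepsilon,\qquad p\le16\eta^4/\varepsilon^2<p_0. \tag{14}$$

The added constraint is inactive, and $\mathbf x/\sqrt m$ is a local solution of (1).

It remains to estimate its support. Each vertex of $S\setminus\sigma(\mathbf x)$ contributes $1/m$ to $|\mathbf z|^2$, so there are $O(\eta^4)m$ such vertices. Suppose that $T=\sigma(\mathbf x)\setminus S$ is nonempty. Write $|T|=\rho^2m$, and let $\mathbf w$ be the indicator vector of $T$ divided by $\sqrt{|T|}$. By (2) and (12), $(W\mathbf x)_j\ge F(\mathbf x)/\sqrt m$ for $j\in T$. With (13), this gives

$$\mathbf w'W\mathbf x\ge\rho(\sqrt2+\varepsilon-\eta^2)R.$$

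In the other direction, property 2 gives $\mathbf w'W\mathbf u\le\rho(\sqrt2+\eta)R+\eta^2R$. Lemma 2(b) and (14) give

$$\mathbf w'W\mathbf z=\mathbf w'E\mathbf z\le\eta^2R\,(1+\eta^{-5/2}\rho)\,O(\eta^{3/2}).$$

Comparing these bounds, we obtain $(\varepsilon-O(\eta))\rho\le O(\eta^2)$. Thus $|T|=O(\eta^4)m$, and for small $\eta$ the sets $\sigma(\mathbf x)$ and $S$ differ in at most $\varepsilon m$ vertices. □

## 5. Consequences for hierarchical clustering

The algorithm of [14] lowers $\alpha$ in order to reveal smaller and smaller clusters. Theorems 3 and 4 determine when clusters of a given size first become available.

**Corollary 1** *In an assortative block model, the following limits hold in probability.*

*(a) If $m$ satisfies (5), then both $\alpha_m$ and $\beta_m$, divided by $\sqrt{vm\log(n/m)}$, tend to $2-\sqrt2$.*

*(b) If $\alpha/\log n\to\infty$ and $\alpha/\sqrt n\to0$, then the size of the smallest cluster at level $\alpha$, divided by $\alpha^2/\big(v\log(n/\alpha^2)\big)$, tends to $\frac32+\sqrt2$.*

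*Proof.* For (a), combine $\alpha_m\le\beta_m$ with Theorem 3, and apply Theorem 4 to $\lfloor m/(1+\varepsilon)\rfloor$.

For (b), fix $K>0$ and let $m=\lfloor K\alpha^2/(v\log(n/\alpha^2))\rfloor$. Then (5) holds, $L\sim\log(n/\alpha^2)$, and $R\sim\sqrt K\,\alpha$. If $K<(2-\sqrt2)^{-2}=\frac32+\sqrt2$, Theorem 3 excludes all clusters of size at most $m$. If $K>\frac32+\sqrt2$, Theorem 4 provides one of size at most $(1+\varepsilon)m$, for every small $\varepsilon$. □

For example, take independent uniform similarities on $[0,1]$ and $\alpha=n^{1/3}$. The rule of [14] guarantees clusters of size at least $n^{1/3}$. The smallest cluster in fact has $(54+36\sqrt2+o(1))\,n^{2/3}/\log n$ vertices.

A better estimate of the eigenvalues could not close this gap. A fixed $m$-subset $S$ of $V_0$ already has $\lambda_{\max}(A_S)\ge(\mu-o(1))m$ w.h.p., and $m/R\to\infty$. Even after the means are subtracted, Lemma 3 gives sets with $\lambda_{\max}(W_S)\ge(2-o(1))R$. This is asymptotically at least $2+\sqrt2$ times the true threshold.

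Theorem 2 also has a hierarchical reading. Two separated sets are nested or disjoint: vertices $k\in S\cap T$, $i\in S\setminus T$ and $j\in T\setminus S$ would give both $a_{ik}>a_{jk}$ and $a_{jk}>a_{ik}$. If $S\subseteq T$ are separated, then $\Delta_S\subseteq\Delta_T$, and Theorem 2 gives $\beta(S)\le\beta(T)$. The separated sets therefore form a hierarchy in which $\beta$ is the exact level at which each set appears.

## 6. Conclusions

We have replaced the eigenvalue bound of hierarchical dominant-set clustering with a bound that accounts for the vertices outside a cluster. It holds for every similarity matrix, is strictly stronger on connected graphs, and is exact for separated sets. In block models with $\log n\ll m\ll n$, it lowers the level needed to remove clusters of size at most $m$ from order $m$ to $(2-\sqrt2+o(1))\sqrt{vm\log(n/m)}$. In the assortative case this level is optimal, and it depends on the laws of the entries only through their largest variance.

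The results on cluster size do not cover $m=O(\log n)$ or $m$ proportional to $n$. They also concern the full similarity matrix. Theorems 1 and 2 still apply to the data-dependent submatrices produced by recursive splitting, but the sharp size threshold for those submatrices is not determined here.
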